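\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Asymptotics of impropriety tests without eigenvalue densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatelain, Le Bihan and Manton found the limiting distribution of the sample impropriety coefficients of a proper complex Gaussian vector whose dimension is proportional to the sample size. Their proof rests on two joint eigenvalue densities and on the limit theorem for $F$-matrices. We give an elementary proof that needs none of these. Successive orthogonal projections reduce the data to a tridiagonal matrix built from independent beta variables, and the limit follows from a count of walks and one integral. The same reduction writes the log-likelihood ratio as a sum of independent exponential variables, which gives its central limit theorem. As a complement, we prove the phase transition of the spiked model directly.
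\end{abstract}

\section{Introduction}

A centered complex Gaussian vector $z\in\C^N$ is \emph{proper} when $\E[zz^T]=0$, and \emph{improper} otherwise. Deciding between the two from $M$ observations is a standard problem in signal processing \cite{SS}. A test that is unaffected by complex linear changes of coordinates can only use $N$ statistics, the \emph{sample impropriety coefficients}, whose joint null density is due to Andersson and coauthors \cite{ABJ,AP}.

Chatelain, Le Bihan and Manton \cite{CLM} studied the regime $M,N\to\infty$ with $M/N\to\gamma$. Their main result is the limiting empirical distribution of the coefficients \cite[Thm.~3]{CLM}. It comes with a central limit theorem for the Generalized Likelihood Ratio Test (GLRT) \cite[Thm.~6]{CLM}. Both are obtained by matching Andersson's density with that of a real matrix-variate beta distribution, and then using the theory of the latter \cite{Muirhead,Silverstein}.

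In this article we work with the subspace $V\subset\C^M$ spanned by the data. Starting from one vector of $V$, we alternately conjugate and project back on $V$. Each operation produces one beta variable, independent of the earlier ones, and the resulting basis makes the problem tridiagonal. The method is that of Trotter \cite{Trotter} and of the matrix models in \cite{DE,KN,ES}. Our contribution is to carry it out on the data themselves, so that no eigenvalue density is computed or quoted.

The whole proof of the main theorem consists of Lemmas~\ref{lem:geom} and~\ref{lem:beta}, Proposition~\ref{prop:model} and Appendix~\ref{app:esd}. It gives almost sure convergence for every $\gamma\ge2$. The remaining results are further uses of the same construction.

Section~\ref{sec:coef} builds the tridiagonal matrix and states the limiting distribution. Section~\ref{sec:tests} treats the GLRT, the limit of Roy's statistic and the spiked model. Section~\ref{sec:rel} compares the argument with earlier ones, and Section~\ref{sec:concl} concludes.

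\section{Impropriety coefficients}
\label{sec:coef}

We write $\bar A$ for the conjugate of $A$, $A^\dagger$ for its conjugate transpose, and $\B(a,b)$ for the beta distribution. Orthogonality in $\C^M$ refers to the Hermitian product. Limits are taken along a sequence $M=M(N)\ge 2N$. Almost sure (a.s.) limits hold however the samples for different $N$ are coupled.

\subsection{Testing problem}

Let $z=u+iv$, where $x=[u^T,v^T]^T\in\R^{2N}$ is centered Gaussian with positive definite covariance $C$. The null hypothesis $H_0$ is that $z$ is proper. From independent copies $x_1,\dots,x_M$, form $S=\frac1M\sum_m x_mx_m^T$ and
\begin{gather*}
\Omega=\begin{pmatrix}0&-I\\ I&0\end{pmatrix},\qquad
\dot S=\tfrac12(S+\Omega^TS\Omega),\qquad \ddot S=S-\dot S,\\
\Gamma(S)=\dot S^{-1/2}\,\ddot S\,\dot S^{-1/2}.
\end{gather*}
As the next lemma shows, the eigenvalues of $\Gamma(S)$ have the form $\pm l_n$ with $1\ge l_1\ge\dots\ge l_N\ge0$. The $l_n$ are the sample impropriety coefficients, and we put $r_n=l_n^2$. The population coefficients $\lambda_n\in[0,1)$ are defined in the same way from $\Gamma(C)$.

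\subsection{Invariant statistics}

Let $Z$ be the $M\times N$ matrix with rows $z_m^T$. Its column space $V\subset\C^M$ has dimension $N$ a.s.

\begin{lemma}[Geometric form]
\label{lem:geom}
The eigenvalues of $\Gamma(S)$ are those of the real quadratic form $y\mapsto\re(y^Ty)$ on the Euclidean space $V$. If the columns of $Q$ are an orthonormal basis of $V$ and $K=Q^TQ$, these eigenvalues are plus and minus the singular values of $K$. Thus the $r_n$ are the eigenvalues of $\bar KK$, and they lie in $[0,1]$.
\end{lemma}

\begin{proof}
For $e=[a^T,b^T]^T\in\R^{2N}$, put $y=Z(a-ib)$. Then $e^Tx_m=\re y_m$ and $(\Omega e)^Tx_m=\im y_m$, so
\[
2M\,e^T\dot Se=\|y\|^2,\qquad 2M\,e^T\ddot Se=\re(y^Ty).
\]
This is the first claim. In the coordinates $y=Q\zeta$, the symmetric real-linear operator of the form is $\zeta\mapsto\overline{K\zeta}$. It anticommutes with multiplication by $i$, so its spectrum is symmetric about $0$. Its square is $\bar KK=K^\dagger K$, and $\|K\|\le\|Q\|^2=1$.
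\end{proof}

\subsection{Eigenvalue distribution under $H_0$}

Two scalar distributions are needed.

\begin{lemma}[Two beta laws]
\label{lem:beta}
Let $g$ be uniform on the unit sphere of $\C^d$, $d\ge2$.
\begin{enumerate}
\item The squared length of the projection of $g$ on a fixed subspace of dimension $k$, $0<k<d$, has law $\B(k,d-k)$.
\item The variable $1-|g^Tg|^2$ has law $\B(\frac{d-1}2,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=(a+ib)/\sqrt R$, where $a,b\in\R^d$ are independent standard Gaussian vectors. The variable $R=\|a\|^2+\|b\|^2\sim\chi^2_{2d}$ is independent of $g$. Part 1 is the usual representation of a beta variable by chi-squared variables. For part 2,
\[
R^2(1-|g^Tg|^2)=4\big(\|a\|^2\|b\|^2-(a^Tb)^2\big)=4XY,
\]
where $X=\|a\|^2$ and $Y$ is the squared distance from $b$ to the line $\R a$. These are independent, with laws $\chi^2_d$ and $\chi^2_{d-1}$. The $p$th moment of $1-|g^Tg|^2$ is therefore
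\[
\frac{4^p\,\E X^p\,\E Y^p}{\E R^{2p}}
=\prod_{j=0}^{2p-1}\frac{d-1+j}{d+j}=\frac{d-1}{d-1+2p},
\]
which is the $p$th moment of $\B(\frac{d-1}2,1)$.
\end{proof}

\begin{proposition}[Tridiagonal form]
\label{prop:model}
Under $H_0$, there are a.s. orthonormal vectors $g_1,h_1,\dots,g_N,h_N$ in $\C^M$ and an orthonormal basis $q_1=g_1,q_2,\dots,q_N$ of $V$ such that
\begin{align}
\bar g_n&=\bar\alpha_ng_n+\beta_nh_n, && 1\le n\le N,\label{eq:conj}\\
q_{n+1}&=\cos\theta_n\,h_n+\sin\theta_n\,g_{n+1}, && 1\le n<N.\label{eq:proj}
\end{align}
Here $\beta_n=(1-|\alpha_n|^2)^{1/2}$ and $\theta_n\in(0,\pi/2)$. The $2N-1$ variables $\beta_n,\theta_n$ are independent, with
\begin{equation}
\begin{split}
\beta_n^2&\sim\B\big(\tfrac{M-2n+1}2,1\big),\\
\cos^2\theta_n&\sim\B(N-n,\,M-N-n+1).
\end{split}
\label{eq:laws}
\end{equation}
In this basis the symmetric matrix $K$ is tridiagonal. With $\theta_0=\pi/2$ and $\alpha_0=0$, its entries are
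\begin{equation}
\begin{split}
K_{n,n}&=\alpha_n\sin^2\theta_{n-1}-\bar\alpha_{n-1}\cos^2\theta_{n-1},\\
K_{n,n+1}&=\beta_n\sin\theta_{n-1}\cos\theta_n .
\end{split}
\label{eq:K}
\end{equation}
\end{proposition}

\begin{proof}
We construct the vectors in order. Let $E_n$ be the orthogonal complement of $g_1,h_1,\dots,g_{n-1},h_{n-1}$ in $\C^M$, and let $U_n$ be that of $q_1,\dots,q_n$ in $V$. The induction hypothesis is:
\begin{quote}
$E_n$ is stable under conjugation, $g_n\in E_n$ and $U_n\subset E_n\cap g_n^\perp$. Given the past $(g_j,\theta_j)_{j<n}$, the law of $(g_n,U_n)$ is invariant under the unitary group of $E_n$.
\end{quote}
For $n=1$, let $q_1=g_1$ be the first column of $Z$, normalized. The hypothesis holds because, under $H_0$, the law of $Z$ is invariant under left multiplication by a unitary matrix.

\emph{Conjugate.} Given the past, $g_n$ is uniform on the sphere of $E_n$. This space has dimension $M-2n+2$ and has a real orthonormal basis. Put $\alpha_n=g_n^Tg_n$. Part 2 of Lemma~\ref{lem:beta} gives the law of $\beta_n$, so $\beta_n>0$ and \eqref{eq:conj} defines a unit vector $h_n\in E_n\cap g_n^\perp$. The plane spanned by $g_n,h_n$ is also spanned by $g_n,\bar g_n$. Hence this plane and $E_{n+1}$ are stable under conjugation. If $n=N$, stop.

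\emph{Project.} Given the past and $g_n$, the space $U_n$ is a uniform subspace of dimension $N-n$ in $\C h_n\oplus E_{n+1}$, which has dimension $M-2n+1$. Write the projection of $h_n$ on $U_n$ as $\cos\theta_n\,q_{n+1}$, with $\|q_{n+1}\|=1$. Its length has the same law as if the vector were uniform and the subspace fixed, so part 1 of Lemma~\ref{lem:beta} gives the law of $\theta_n$. Since $h_n^\dagger q_{n+1}=\cos\theta_n$, equation \eqref{eq:proj} defines a unit vector $g_{n+1}\in E_{n+1}$.

A vector of $U_n$ orthogonal to $q_{n+1}$ is orthogonal to $h_n$, and hence to $g_{n+1}$. Thus $U_{n+1}\subset E_{n+1}\cap g_{n+1}^\perp$. Let $W$ be a unitary map of $E_{n+1}$, extended by $Wh_n=h_n$. Replacing $U_n$ by $WU_n$ preserves its conditional law, and changes $(\theta_n,g_{n+1},U_{n+1})$ into $(\theta_n,Wg_{n+1},WU_{n+1})$. This proves the hypothesis for $n+1$. None of the conditional laws \eqref{eq:laws} depends on what was conditioned on, so the variables are independent.

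It remains to compute $K_{j,k}=q_j^Tq_k$. The planes spanned by $g_n,h_n$ are orthogonal and stable under conjugation, so $y^Ty'=0$ when $y$ and $y'$ lie in different planes. Multiplying \eqref{eq:conj} by $g_n^T$ and by $h_n^T$ gives $g_n^Th_n=\beta_n$ and $h_n^Th_n=-\bar\alpha_n$. Now \eqref{eq:K} is read from \eqref{eq:proj}.
\end{proof}

For large $N$, the diagonal of $K$ is small and the neighboring entries vary slowly, except possibly near the corners. This leads to the main theorem, which is \cite[Thm.~3]{CLM}.

\begin{theorem}[Limiting empirical distribution]
\label{thm:esd}
Assume $H_0$ and $M/N\to\gamma\in[2,\infty)$. Almost surely, $\frac1N\sum_n\delta_{r_n}$ converges weakly to the law with density
\begin{equation}
f(r)=\frac{1}{2\pi(1-r)}\sqrt{4(\gamma-1)\frac{1-r}{r}-(\gamma-2)^2}
\label{eq:f}
\end{equation}
on $(0,c)$, where $c=4(\gamma-1)/\gamma^2$. The law of one $r_n$ chosen uniformly at random has the same limit.
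\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:esd}.
\end{proof}

\section{Testing for impropriety}
\label{sec:tests}

\subsection{GLRT}

\subsubsection{Distribution under $H_0$}
The GLRT statistic is
\[
T=\det S/\det\dot S=\det(I+\Gamma(S))=\prod_{n=1}^N(1-r_n).
\]

\begin{theorem}[Exact null distribution]
\label{thm:exact}
Under $H_0$,
\begin{equation}
-\ln T\ \overset{d}{=}\sum_{1\le j\le k\le N}\frac{\xi_{jk}}{M+1-j-k},
\label{eq:sum}
\end{equation}
where the $\xi_{jk}$ are independent $\chi^2_2$ variables.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:geom}, $T=\det(I-\bar KK)$. This is the Gram determinant of $q_1,\bar q_1,\dots,q_N,\bar q_N$. By \eqref{eq:conj} and \eqref{eq:proj}, the matrix of these vectors in the basis $g_1,h_1,\dots,g_N,h_N$ is triangular, with diagonal entries $\sin\theta_{n-1}$ and $\beta_n\sin\theta_{n-1}$. Hence
\[
T=\prod_{j=1}^N\beta_j^2\ \prod_{j=1}^{N-1}\sin^4\theta_j .
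\]
If $X\sim\B(a,n)$ with $n$ an integer, then $\E X^p=\prod_{k=0}^{n-1}\frac{a+k}{a+k+p}$. So $-\ln X$ is distributed as a sum of independent exponential variables with rates $a,\dots,a+n-1$. By \eqref{eq:laws}, $-\ln\beta_j^2$ then gives the term $k=j$ of \eqref{eq:sum}, and $-2\ln\sin^2\theta_j$ gives the terms $k>j$.
\end{proof}

Two known facts can be read from \eqref{eq:sum}.
\begin{itemize}
\item For fixed $N$ and $M\to\infty$, it gives Bartlett's limit $-(M-N)\ln T\xrightarrow{d}\chi^2_{N(N+1)}$.
\item With $L=M+2p$, cancellation under the shift $(j,k)\mapsto(j-1,k-1)$ gives
\[
\frac{\E T^{p+1}}{\E T^p}=\prod_{j\le k}\frac{L+1-j-k}{L+3-j-k}=\prod_{n=1}^N\frac{L-N-n+1}{L-n+2}.
\]
So $T$ has the moments, and hence the law, of a product of independent $\B(\frac{M-N-n+1}2,\frac{N+1}2)$ variables. This is the Wilks distribution of \cite[Thm.~5]{CLM}.
\end{itemize}

\subsubsection{High-dimensional distribution under $H_0$}
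The next statement is \cite[Thm.~6]{CLM}, with a rate added.

\begin{theorem}[Central limit theorem]
\label{thm:clt}
Assume $H_0$ and $\gamma_N=M/N\to\gamma\in(2,\infty)$. Put
\begin{align*}
m&=M\Big[\ln\frac{\gamma_N}{\gamma_N-1}+\frac{\gamma_N-2}{\gamma_N}\ln\frac{\gamma_N-2}{\gamma_N-1}\Big]\\
&\quad+\frac12\ln\frac{\gamma_N}{\gamma_N-2},\\
s^2&=2\Big[\ln\frac{(\gamma_N-1)^2}{\gamma_N(\gamma_N-2)}+\frac{1}{M(\gamma_N-2)}\Big].
\end{align*}
Then $(-\ln T-m)/s\xrightarrow{d}\mathcal N(0,1)$, and the two distribution functions differ uniformly by $O(1/N)$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:clt}.
\end{proof}

The centering uses the actual ratio $\gamma_N$, as the simulations of \cite{CLM} do. Because of the factor $M$, the limit $\gamma$ can replace $\gamma_N$ in $m$ exactly when $M(\gamma_N-\gamma)\to0$.

\subsection{Roy's test}

Roy's test rejects $H_0$ when $r_1$ is large. The tridiagonal form locates this statistic.

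\begin{proposition}[Null limit of the largest coefficients]
\label{prop:edge}
In the setting of Theorem~\ref{thm:esd}, $r_n\to c$ a.s. for every fixed $n$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:esd} gives $\liminf r_n\ge c$. This settles the case $\gamma=2$, where $c=1$. Let $\gamma>2$ and $\kappa=(\gamma-1)^{-1/2}<1$. For a unit vector $\zeta\in\C^N$, \eqref{eq:K} gives
\[
2K_{j,j+1}|\zeta_j\zeta_{j+1}|\le\kappa\sin^2\theta_{j-1}|\zeta_j|^2+\kappa^{-1}\cos^2\theta_j|\zeta_{j+1}|^2 .
\]
Since $l_1=\max_\zeta\re(\zeta^TK\zeta)$, summing over $j$ yields
\[
l_1\le\max_j|\alpha_j|+\kappa+(\kappa^{-1}-\kappa)\max_j\cos^2\theta_j .
\]
Apply the tail bounds \eqref{eq:tails} of Appendix~\ref{app:esd}. Here $M-2j\ge M-2N$ is of order $N$, and $\frac{N-j}{M-2j}\le\frac NM$. So a.s. $\limsup l_1\le\kappa+(\kappa^{-1}-\kappa)/\gamma=\sqrt c$.
\end{proof}

\subsection{Spiked impropriety model}

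The last statement is \cite[Thm.~9]{CLM}.

\begin{theorem}[Phase transition]
\label{thm:spike}
Let $k$ and $\lambda_1\ge\dots\ge\lambda_k>0$ be fixed, let the other population coefficients vanish, and let $M/N\to\gamma\in[2,\infty)$. For $1\le n\le k$, almost surely,
\[
r_n\to\begin{cases}
c&\text{if }\lambda_n^2\le\frac1{\gamma-1},\\[2pt]
\lambda_n^2\Big(\frac{\gamma-1}\gamma+\frac1{\gamma\lambda_n^2}\Big)^2&\text{if }\lambda_n^2>\frac1{\gamma-1}.
\end{cases}
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:spike}.
\end{proof}

\section{Relation with existing work}
\label{sec:rel}

\subsection*{Other routes to the limiting distribution}

The proof of Theorem~\ref{thm:esd} in \cite{CLM} imports three results: the joint density of the coefficients \cite{ABJ,AP}, the eigenvalue density of a real beta matrix \cite{Muirhead}, and the limit law of $F$-matrices \cite{Silverstein}. The last one, in the form quoted there, requires $\gamma>2$.

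The $F$-matrix theorem can be avoided by using a tridiagonal model of the Jacobi ensemble \cite{KN,ES}, analyzed as in \cite{DN} or \cite{Trinh}. This is the route closest to ours. It still needs two joint densities, that of the data and that of the model, because their equality is its only link between the two. Proposition~\ref{prop:model} replaces both computations by one induction. Moreover, our matrix represents the $l_n$ rather than their squares. Its diagonal therefore vanishes in the limit, and the moments reduce to a single binomial coefficient.

A third route uses the asymptotic freeness of a unitarily invariant matrix and its transpose \cite{MP}, applied to the projector on $V$, followed by the law of a product of free projections. It relies on the Weingarten calculus and does not give the exact law of $T$.

For Theorem~\ref{thm:clt}, the sum \eqref{eq:sum} removes the matrix beta theory, as well as the digamma, trigamma and Stirling expansions of \cite{CLM}. The constants $m$ and $s^2$, including their lower-order terms, come from the midpoint rule.

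\subsection*{Origin of the tools}

Deriving a spectral limit from a random tridiagonal form goes back to Trotter \cite{Trotter}. Mixtures of arcsine laws for slowly varying tridiagonal matrices are classical \cite{KVA}. Deterministic tridiagonalization of a complex symmetric matrix by unitary congruence appears in \cite{BG}.

The invariance argument in Proposition~\ref{prop:model} is modeled on \cite{DE,KN,ES}, and the $2\times2$ blocks with entries $\alpha_n,\beta_n,-\bar\alpha_n$ have the same form as those of \cite{KN}. In a uniformly random basis of $V$, the matrix $K$ is a corner of a matrix from the circular orthogonal ensemble. The Jacobi law of the singular values of such corners is discussed in \cite{Forrester}, and sparse models for the eigenvalues of that ensemble and its one-row truncations are given in \cite{KK}. We do not know of an earlier occurrence of \eqref{eq:laws}--\eqref{eq:K}. Splitting the logarithm of a beta variable into exponential variables is a standard device for Wilks statistics \cite{Coelho}.

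\subsection*{The spiked model}

In \cite{CLM}, Theorem~\ref{thm:spike} is deduced from its analogue for canonical correlations \cite{BHPZ}, although the two problems are matched there only under $H_0$. Appendix~\ref{app:spike} needs no such matching. It follows the usual reduction of outliers to a matrix of fixed size \cite{BGN,BHPZ}.

\section{Concluding remarks}
\label{sec:concl}

One basis of the data subspace yields the limiting distribution of the impropriety coefficients, the limit of the largest one, and the exact and asymptotic laws of the GLRT. The Tracy--Widom fluctuations of Roy's statistic \cite[Thm.~8]{CLM} are a separate result and are not reproved here. It would be interesting to obtain them from \eqref{eq:K} as well.

\appendices

\section{Proof of Theorem~\ref{thm:esd} (limiting empirical distribution)}
\label{app:esd}

\emph{Entries.} By \eqref{eq:laws}, $\cos^2\theta_n$ is distributed as the $(N-n)$th smallest of $M-2n$ independent uniform variables on $[0,1]$. Hoeffding's inequality states that a binomial variable with $L$ trials exceeds its mean by $L\delta$ or more with probability at most $e^{-2L\delta^2}$, and likewise from below. Together with the law of $\beta_n$, this gives, for $0<\delta<1$,
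\begin{equation}
\begin{split}
\Pr\big(|\alpha_n|^2>\delta\big)&=(1-\delta)^{(M-2n+1)/2},\\
\Pr\Big(\Big|\cos^2\theta_n-\frac{N-n}{M-2n}\Big|>\delta\Big)&\le2e^{-2(M-2n)\delta^2}.
\end{split}
\label{eq:tails}
\end{equation}
If $n\le(1-\varepsilon)N$, then $M-2n\ge2\varepsilon N$. A union bound, the Borel--Cantelli lemma and \eqref{eq:K} now show that a.s., for every $\varepsilon>0$ and uniformly over $\varepsilon N\le n\le(1-\varepsilon)N$,
\[
K_{n,n}=o(1),\qquad K_{n,n+1}=\tfrac12\sqrt{b(n/N)}+o(1),
\]
where
\[
b(t)=\frac{4(1-t)(\gamma-1-t)}{(\gamma-2t)^2}=1-\Big(\frac{\gamma-2}{\gamma-2t}\Big)^2 .
\]

\emph{Moments.} Fix $p\ge1$. The $n$th diagonal entry of $(\bar KK)^p$ is a sum over walks from $n$ to $n$ with $2p$ steps in $\{-1,0,1\}$. Let $n$ be in the range above. A walk with a zero step contributes $o(1)$. Each of the $\binom{2p}p$ other walks contributes $(b(n/N)/4)^p+o(1)$. For the remaining $n$, the diagonal entry lies in $[0,1]$. Letting $N\to\infty$ and then $\varepsilon\to0$, we get
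\[
\frac1N\sum_{n=1}^Nr_n^p=\frac1N\tr(\bar KK)^p\ \to\ \frac1{4^p}\binom{2p}p\int_0^1b(t)^p\,dt .
\]
The limit is the $p$th moment of $b(t)\cos^2\varphi$, where $t$ and $\varphi$ are independent and uniform on $(0,1)$ and $(0,\pi)$. Polynomials are dense among the continuous functions on $[0,1]$, so the empirical distribution converges a.s. to the law of this variable. By dominated convergence so does its expectation, which is the law of a randomly chosen $r_n$.

\emph{Density.} Given $t$, the variable $b(t)\cos^2\varphi$ has density $1/(\pi\sqrt{r(b(t)-r)})$ on $(0,b(t))$, and the maximum of $b$ is $b(0)=c$. Integrate over $t$ with the substitution $x=\gamma-2t$. For $0<r<c$, the density is
\begin{multline*}
\frac1{2\pi\sqrt r}\int_{(\gamma-2)/\sqrt{1-r}}^{\gamma}\frac{x\,dx}{\sqrt{(1-r)x^2-(\gamma-2)^2}}\\
=\frac{\sqrt{4(\gamma-1)-\gamma^2r}}{2\pi(1-r)\sqrt r},
\end{multline*}
which is \eqref{eq:f}.\hfill$\square$

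\section{Proof of Theorem~\ref{thm:clt} (central limit theorem)}
\label{app:clt}

The denominators in \eqref{eq:sum} are $d_{jk}=M-(j-\frac12)-(k-\frac12)$. A $\chi^2_2$ variable has mean $2$ and variance $4$. So $-\ln T$ has mean $\Sigma_1$ and variance $2\Sigma_2$, where
\[
\Sigma_p=2\sum_{j\le k}d_{jk}^{-p}=\sum_{j,k=1}^Nd_{jk}^{-p}+\sum_{j=1}^Nd_{jj}^{-p}.
\]
These are midpoint sums. Since $\gamma>2$, the second derivatives of $(M-x-y)^{-p}$ are $O(N^{-p-2})$ on $[0,N]^2$, and therefore
\[
\Sigma_p=\iint_{[0,N]^2}\frac{dx\,dy}{(M-x-y)^p}+\int_0^N\!\!\frac{dx}{(M-2x)^p}+O(N^{-p}).
\]
For $p=1$ the two integrals add up to
\[
M\ln\tfrac M{M-N}+(M-2N)\ln\tfrac{M-2N}{M-N}+\tfrac12\ln\tfrac M{M-2N}=m.
\]
For $p=2$ they add up to
\[
\ln\frac{(M-N)^2}{M(M-2N)}+\frac N{M(M-2N)}=\frac{s^2}2 ,
\]
which has a positive limit.

The Berry--Esseen inequality \cite[Ch.~XVI]{Feller} bounds the uniform distance between the distribution function of a standardized sum of independent variables and that of $\mathcal N(0,1)$. The bound is an absolute constant times the sum of the third absolute central moments, divided by the variance to the power $3/2$. Here that sum is $O(N^2\cdot N^{-3})$, so the distance is $O(1/N)$. Replacing the exact mean and variance by $m$ and $s^2$ changes it by $O(1/N)$.\hfill$\square$

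\section{Proof of Theorem~\ref{thm:spike} (phase transition)}
\label{app:spike}

\emph{Reduction.} An invertible complex linear map applied to $z$ leaves $V$ unchanged. Takagi's factorization writes any complex symmetric matrix as $W\Lambda W^T$, with $W$ unitary and $\Lambda$ diagonal and nonnegative \cite[Cor.~4.4.4]{HJ}. After whitening, we may therefore assume $\E[zz^\dagger]=2I$ and $\E[zz^T]=2\Lambda$. The computation of Lemma~\ref{lem:geom}, with $C$ in place of $S$, identifies the entries of $\Lambda$ as the $\lambda_j$.

From now on, identify $\C^M$ with $\R^{2M}$. All transposes and traces are real. Let $J$ denote conjugation and $\Omega$ multiplication by $i$ on this space. The columns $y_j$ of $Z$ are independent centered Gaussian vectors with covariances $I+\lambda_jJ$, and the form in Lemma~\ref{lem:geom} is $y^TJy$.

Let $V_0$ be the complex span of $y_{k+1},\dots,y_N$. Let the columns of $P$ be a real orthonormal basis of $V_0$, and put $H=P^TJP$. The eigenvalues of $H$ are plus and minus the coefficients of a proper sample. Proposition~\ref{prop:edge} and the min-max principle give $\liminf l_n\ge\sqrt c$, which settles the case $\gamma=2$. For $\gamma>2$, the function
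\[
w(\tau)=\frac{(\gamma-1)\tau+1/\tau}{\gamma}
\]
is an increasing bijection from $((\gamma-1)^{-1/2},1)$ onto $(\sqrt c,1)$. We claim that for each $\tau$ in this interval, distinct from the $\lambda_j$, a.s. for large $N$,
\begin{equation}
\#\{n:l_n>w(\tau)\}=\#\{j:\lambda_j>\tau\}.
\label{eq:count}
\end{equation}
Applied to a countable dense set of $\tau$, this gives $l_n\to w(\lambda_n)$ above the threshold and $l_n\to\sqrt c$ otherwise, which is the theorem.

\emph{A matrix of size $2k$.} Fix $\tau$, and put $w=w(\tau)$ and $D=J-w$. The left side of \eqref{eq:count} is the number of positive eigenvalues of the form $y^TDy$ on $V$. Almost surely $\|H\|\le(w+\sqrt c)/2$ for large $N$, and we work on this event. The form is then negative definite on $V_0$. By completing the square, the number sought is the number of positive eigenvalues of the matrix $F=(e^TRe')$, where $e$ and $e'$ run over $y_1,\Omega y_1,\dots,y_k,\Omega y_k$ and
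\[
R=D-DP(H-w)^{-1}P^TD .
\]
The matrix $R$ has bounded norm and depends only on $V_0$. Given $V_0$, each entry of $F$ is thus a quadratic form of bounded norm in $O(N)$ standard Gaussian variables, and its fourth central moment is $O(N^2)$. By Markov's inequality and Borel--Cantelli, it differs from its conditional mean by $o(N)$ a.s.

Entries involving two different columns have mean zero. The block of $y_j,\Omega y_j$ has diagonal means $\tr R\pm\lambda_j\tr RJ$ and off-diagonal mean $-\tr R\Omega-\lambda_j\tr RJ\Omega$.

\emph{Traces.} We use the identities
\begin{gather*}
D^{-1}=\frac{J+w}{1-w^2},\qquad D^2=1-w^2-2wD,\\
RD^{-1}=I-DP(H-w)^{-1}P^T,\qquad P^TDP=H-w.
\end{gather*}
Since $R$ is symmetric and $\Omega$ is skew, $\tr R\Omega=0$. Since $V_0$ is a complex subspace, $P^T\Omega=\Omega_0P^T$ with $\Omega_0$ skew. Hence $\tr RD^{-1}\Omega=\tr\Omega-\tr\Omega_0=0$, and so $\tr RJ\Omega=0$. The off-diagonal means vanish. With $N_0=N-k$, the same identities give
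\begin{align*}
\tr R&=-2(M-2N_0)w+(1-w^2)\tr(w-H)^{-1},\\
\tr RJ&=2(M-N_0)(1-w^2)-w\tr R .
\end{align*}
By Appendix~\ref{app:esd}, $\frac1{2N}\tr(w-H)^{-1}$ tends a.s. to the mean of $w/(w^2-b(t)\cos^2\varphi)$. With the substitution $x=\gamma-2t$, this mean is
\begin{align*}
\int_0^1\frac{dt}{\sqrt{w^2-b(t)}}
&=\frac{(\gamma-2)w-\sqrt{\gamma^2w^2-4(\gamma-1)}}{2(1-w^2)}\\
&=\frac{1/\tau-w}{1-w^2},
\end{align*}
because the square root equals $\gamma w-2/\tau$. Put
\[
A=(\gamma-1)w-\frac1\tau=\frac{(\gamma-1)^2\tau^2-1}{\gamma\tau}>0 .
\]
Then $\frac1{2N}\tr R\to-A$ and $\frac1{2N}\tr RJ\to\gamma-1-w/\tau=A/\tau$. So $F/(2N)$ tends to the nonsingular diagonal matrix with entries $A(\pm\lambda_j/\tau-1)$, $1\le j\le k$. Counting its positive entries proves \eqref{eq:count}.\hfill$\square$

\end{document}
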